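# Private Set Union with Perfect Predictions: The Price of Reliability

Claude

*Autonomous unpublished manuscript*

## Abstract

In private set union every user holds at most $k$ items, and an $(\varepsilon,\delta)$-differentially private algorithm must report a large subset of the items held. Dick et al. (NeurIPS 2025) showed that an algorithm that is given the correct item histogram can attain, in expectation, the largest possible utility $\Pi$. Their algorithm is a lottery: items of equal count are reported all together or not at all.

We show that the lottery cannot be avoided. For $k\ge2$, $\varepsilon\le1$, $\delta\le\varepsilon/(12k^2)$ and large $\Pi$, the fraction of $\Pi$ that a perfect histogram prediction guarantees with probability $1/2$ lies between $1/k$ and $O((\log k)/k)$. On our hard instances, all further expected utility is earned on an event of probability $O(k^2\delta/\varepsilon)$.

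A perfect prediction of the whole dataset is much more powerful. As $\Pi/k\to\infty$, it yields $(1-o(1))\Pi$ items with probability $3/4-o(1)$. For such predictions we determine the exact tradeoff between utility and failure probability $\beta$, in the limit of large $k$ and small $\delta$. When $\varepsilon$ is small, the optimal fraction is close to $\min\{1,4\beta\}$.

## 1 Introduction

Suppose that each user donates a bag of items, such as words or database keys, and that we want to publish as many of these items as privacy allows. Such a release is usually made once, since repeating it consumes more privacy budget. It therefore matters how many items a typical run reports, and not only how many it reports on average.

We start by fixing the model. The universe $\mathcal X$ of items is infinite. A dataset is a finite multiset of bags $B\subseteq\mathcal X$ with $|B|\le k$, one per user. Two datasets are neighbors if one is obtained from the other by removing a user. Throughout, $\varepsilon>0$ and $0<\delta<1$.

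**Definition 1.1** (Private set union). *The class $\mathrm{UNION}_k(\varepsilon,\delta)$ consists of the randomized algorithms $M$ that report only items occurring in their input and satisfy*
$$\Pr[M(D)\in E]\le e^\varepsilon\Pr[M(D')\in E]+\delta$$
*for all neighbors $D,D'$ and all events $E$.*

The histogram $H_D$ maps each item to its count, the number of users holding it. An item of count $c$ is reported with probability at most $\pi(c)$ [Cohen et al., 2021, Desfontaines et al., 2022], where $\pi(0)=0$ and
$$\pi(c+1)=\min\{e^\varepsilon\pi(c)+\delta,\ 1-e^{-\varepsilon}(1-\pi(c)-\delta),\ 1\}.$$
Hence $\mathbb E|M(D)|\le\Pi(D):=\sum_x\pi(H_D(x))$. We also write $\Pi(H)$, since this bound depends only on the histogram.

Dick et al. [2025] proved that, for constant $\varepsilon$ and $\delta=O(1/k^2)$, every algorithm has expected utility $O((\log k)/k)\cdot\Pi(D)$ on some dataset. They then overcame this barrier with a prediction. Given a histogram $H$, their algorithm $M_H$ draws one uniform $p\in[0,1]$ and, if the input matches $H$, reports $\{x:\pi(H(x))>p\}$. Its expected utility is then exactly $\Pi(H)$. However, if all counts equal $c$, it reports everything with probability $\pi(c)$ and otherwise reports nothing. This leads to our question: *how much of $\Pi$ can a perfect prediction deliver reliably?*

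**Definition 1.2** (Reliable utility ratios). *Fix $k,\varepsilon,\delta$ and $\beta\in(0,1)$. Let $r_{\rm hist}(\beta)$ be the supremum of all $\alpha$ with the following property. For every histogram $H$ with $\Pi(H)$ sufficiently large, some $M\in\mathrm{UNION}_k(\varepsilon,\delta)$ satisfies*
$$\Pr[\,|M(D)|\ge\alpha\,\Pi(D)\,]\ge1-\beta$$
*on every dataset $D$ with histogram $H$. Define $r_{\rm data}(\beta)$ in the same way, but allow the choice of $M$ to depend on $D$.*

In both cases the prediction is public, and $M$ must be private on all inputs.

### 1.1 Main results

**Theorem 1.1** (Predicted histograms). *Let $k\ge2$, $\varepsilon\le1$ and $\delta\le(1-\beta)\varepsilon/(6k^2)$. Then*
$$\frac{\min\{1,4\beta\}}{k}\ \le\ r_{\rm hist}(\beta)\ \le\ O\!\left(\frac{\ln k}{(1-\beta)\,k}\right).$$
*The implied constant is absolute (see Corollary 2.2 and Theorem 3.2).*

So the barrier that the prediction removes in expectation returns at any constant success probability. The upper bound follows from a structural result: on some matching dataset, every algorithm behaves like a lottery up to a small remainder.

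**Theorem 1.2** (Informal lottery decomposition). *Let $k\ge2$ and $\varepsilon\le1$. Let $H$ be any histogram whose nonzero counts $c$ satisfy $\varepsilon c\ge2\ln k$ and $\pi(c)\le1/2$. For every algorithm there is a dataset with histogram $H$ on which the following holds. Each count $c$ "wins" with probability at most $\pi(c)$, and the expected number of reported items whose count did not win is $O(\varepsilon\max_xH(x)/k)\cdot\Pi(H)$. (Theorem 2.1 gives a bound for all histograms.)*

The obstacle is that a histogram does not say which items occur together. If the bags are predicted too, the loss in $k$ disappears. Define
$$G(\beta)=\max_{j\in\{0,1,2,\dots\}}e^{\varepsilon j}\,(1-\beta e^{\varepsilon j}),\qquad \alpha^*(\beta)=\min\{1,\,1/G(\beta)\}.$$

**Theorem 1.3** (Predicted datasets). *For all $k,\varepsilon,\delta,\beta$ we have $r_{\rm data}(\beta)\ge\alpha^*(\beta)$ (Theorem 3.3). For fixed $\varepsilon$ and $\beta$,*
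$$r_{\rm data}(\beta)\to\alpha^*(\beta)\quad\text{as }k\to\infty\text{ and }\delta\to0.\qquad\text{(Theorem 2.3)}$$

The function $\alpha^*$ satisfies
$$\min\{1,4\beta\}\le\alpha^*(\beta)\le\min\{1,4\beta\cosh^2(\varepsilon/2)\}.$$
The first inequality follows from $y(1-y)\le1/4$. The second is trivial for $\beta\ge1/4$, and otherwise follows by choosing $j$ with $\frac1{1+e^\varepsilon}\le\beta e^{\varepsilon j}\le\frac{e^\varepsilon}{1+e^\varepsilon}$. Thus, for small $\varepsilon$ and in the limit above, essentially all of $\Pi$ is available with probability $3/4$. At higher confidence the guarantee shrinks in proportion to $\beta$.

**A note about $k$**: For $k=1$, reporting items independently with probabilities $\pi(c)$ is private, and both ratios equal $1$. The losses above are therefore caused by multiple contributions. We do not know whether the factor $\ln k$ in Theorem 1.1 is necessary.

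### 1.2 Related work

Private set union goes back to Korolova et al. [2009] and Gopi et al. [2020]. The closest work to ours is Dick et al. [2025], from which we take the benchmark, the prediction model, and the idea of damping the output by the distance to the prediction. Their set union guarantees concern expected utility. Their impossibility results do not apply once the histogram is known.

Harrison and Manurangsi [2026] study optimal reporting probabilities under Rényi privacy. Dick, Joseph and Raman [2026] give high-probability guarantees for missing mass, without predictions. Chen et al. [2025] use noisy first-round weights to guide a second round. We are not aware of an earlier bound of order $k^{-\Omega(1)}$ that holds under a perfect prediction.

Our comparison of adjacent groups of randomly permuted items comes from the fingerprinting code of Boneh and Shaw [1998]. Such codes were applied to privacy by Bun et al. [2014]. We arrange the groups along an expander, so that local comparisons constrain the entire output. The gate in Section 3 is a form of propose-test-release [Dwork and Lei, 2009].

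## 2 Impossibility results

This section states our upper bounds on the two ratios. Complete proofs of Theorems 2.1 and 2.3 are in Appendix A. Let
$$\sigma(c)=\delta\,\frac{e^{\varepsilon c}-1}{e^\varepsilon-1},\qquad\text{so that}\qquad\sigma(c+1)-\sigma(c)=\delta e^{\varepsilon c}.$$
We use three standard facts, verified in Appendix A.1, about any $M\in\mathrm{UNION}_k(\varepsilon,\delta)$.

- **(F1)** We have $\pi(c)\le\sigma(c)$, with equality if $\pi(c)\le1/2$. Also $\sigma(c-t)\le e^{-\varepsilon t}\sigma(c)$ for $0\le t\le c$.
- **(F2)** If $D$ and $D'$ differ by at most $t$ users, then $\Pr[M(D)\in E]\le e^{\varepsilon t}\Pr[M(D')\in E]+\sigma(t)$.
- **(F3)** If at most $c$ users of $D$ hold an item of the set $I$, then $\Pr[M(D)\cap I\ne\emptyset]\le\pi(c)$.

For $c\ge1$ put
$$t_c=2\lceil c/4\rceil,\qquad\rho(c)=\frac{1+\varepsilon c}{k}\,\pi(c)+\sigma(t_c).$$

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. For every $M\in\mathrm{UNION}_k(\varepsilon,\delta)$ and every histogram $H$, there are a dataset $D$ with histogram $H$ and a random set $W$ of counts, jointly distributed with $M(D)$, such that $\Pr[c\in W]\le\pi(c)$ for all $c$ and*
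$$\mathbb E\,\big|\{x\in M(D):H(x)\notin W\}\big|\le C\sum_{x:H(x)>0}\rho(H(x)).$$

*Proof sketch.* We distribute the items of count $c$ at random among cells of size $\Theta(k)$, each held by $c$ users. The cells are the vertices of a subdivided expander, and adjacent cells differ in about $c/2$ users. Removing those users makes the two cells indistinguishable, so $M$ must report similar numbers of items from both. By expansion, either few items are reported or almost every cell contributes one. By (F3), a given cell contributes with probability at most $\pi(c)$. $\square$

Suppose that $k\ge2$, $\varepsilon\le1$, $\varepsilon c\ge2\ln k$ and $\pi(c)\le1/2$. Then $c\ge2$, so $t_c\le\min\{c,(c+3)/2\}$, and (F1) gives $\sigma(t_c)\le e^{3/2}\pi(c)/k$. Therefore
$$\rho(c)\le\frac{5\varepsilon c}{k}\,\pi(c).\tag{1}$$
This gives Theorem 1.2 and the following tail bound.

**Corollary 2.2.** *Under the assumptions of (1), let $H$ be a nonempty histogram whose nonzero counts all equal $c$. For every $M\in\mathrm{UNION}_k(\varepsilon,\delta)$ there is a dataset $D$ with histogram $H$ such that, for all $\alpha>0$,*
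$$\Pr[\,|M(D)|\ge\alpha\,\Pi(D)\,]\le\pi(c)+\frac{5C\varepsilon c}{\alpha k}.$$

*Proof.* The event $c\in W$ has probability at most $\pi(c)$. By Theorem 2.1 and (1), the variable $|M(D)|\cdot\mathbf 1[c\notin W]$ has mean at most $(5C\varepsilon c/k)\,\Pi(D)$. Apply Markov's inequality to it. $\square$

To obtain the upper bound in Theorem 1.1, take $c=\lceil(2\ln k)/\varepsilon\rceil$. Then
$$\pi(c)\le\sigma(c)\le3k^2\delta/\varepsilon\le(1-\beta)/2.$$
Success with probability $1-\beta$ therefore forces $\alpha\le10C(1+2\ln k)/((1-\beta)k)$, however many items there are. On these instances, all but $O((\ln k)/k)\cdot\Pi$ of the expected utility comes from the event $c\in W$, whose probability is at most $3k^2\delta/\varepsilon$.

The corollary also applies when $\Pi$ is a constant fraction of the union. Let $k\ge2$, $\varepsilon\le1$ and $\delta\le\varepsilon/(12k^2)$, and take the largest $c$ with $\pi(c)\le1/4$. Then $\pi(c)\ge1/12$ and $2\ln k\le\varepsilon c\le\ln(\varepsilon/\delta)$. The median utility on the hard dataset is $O(\ln(\varepsilon/\delta)/k)\cdot\Pi$.

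Our second result limits algorithms that know the entire dataset.

**Theorem 2.3.** *Fix $\varepsilon>0$, $\beta\in(0,1)$ and $\alpha>\alpha^*(\beta)$. There are $k_0$ and $\delta_0>0$ such that the following holds for all $k\ge k_0$ and $\delta\le\delta_0$. There are datasets $D$ with arbitrarily large $\Pi(D)$ on which every $M\in\mathrm{UNION}_k(\varepsilon,\delta)$ satisfies*
$$\Pr[\,|M(D)|\ge\alpha\,\Pi(D)\,]<1-\beta.$$

*Proof sketch.* We choose bags so that any large set of items has about the same density in most bags as in the union. Each bag is repeated $t$ times, and all counts equal $c$. Some bag then has reported density at least about $\alpha\pi(c)$, except with probability about $\beta$. Removing its $t$ copies raises this failure probability to at most about $\beta e^{\varepsilon t}$. It also lowers the permitted mean density to $e^{-\varepsilon t}\pi(c)$. Comparing the two and optimizing over $t$ gives $G(\beta)$. $\square$

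## 3 Algorithms with reliability guarantees

Throughout this section, fix $\beta\in(0,1)$ and let $\alpha=\alpha^*(\beta)$.

### 3.1 A gate

Both algorithms form a random candidate set and release it with a probability that decays with the distance from the prediction. Define
$$g(0)=1-\beta,\qquad g(s+1)=\max\{e^{-\varepsilon}g(s),\ 1-e^\varepsilon(1-g(s))\}.$$

**Lemma 3.1.** *Suppose that each dataset $D$ is assigned an integer $d(D)\ge0$ and a random subset $S_D$ of its union, all on one probability space. Suppose that whenever $D^-$ is $D$ with one user removed,*
$$d(D^-)-d(D)\in\{0,1\}\qquad\text{and}\qquad\Pr[S_D\ne S_{D^-}]\le\alpha\delta e^{\varepsilon d(D)}.$$
*Then the algorithm that uses an independent coin to report $S_D$ with probability $g(d(D))$, and $\emptyset$ otherwise, belongs to $\mathrm{UNION}_k(\varepsilon,\delta)$.*

*Proof.* The function $g$ is nonincreasing and takes values in $(0,1)$. By its definition, coins of bias $g(s)$ and $g(s+1)$ give each outcome probabilities within a factor $e^\varepsilon$ of each other.

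The second term in the maximum is at least the first exactly when $g(s)\ge e^\varepsilon/(1+e^\varepsilon)$. So the recursion uses the second term on an initial segment and the first term afterwards. Thus $g(s)=e^{-\varepsilon(s-j)}(1-\beta e^{\varepsilon j})$ for some $0\le j\le s$, and
$$\alpha e^{\varepsilon s}g(s)\le\alpha G(\beta)\le1.\tag{2}$$

Let $P_{q,D}$ be the law of the set that equals $S_D$ with probability $q$ and $\emptyset$ otherwise. Put $q=g(d(D))$ and $q^-=g(d(D^-))\le q$. By (2), $q\Pr[S_D\ne S_{D^-}]\le\delta$. Hence for every event $E$,
$$P_{q,D}(E)\le P_{q,D^-}(E)+\delta\le e^\varepsilon P_{q^-,D^-}(E)+\delta,$$
$$P_{q^-,D^-}(E)\le P_{q^-,D}(E)+\delta\le e^\varepsilon P_{q,D}(E)+\delta.\qquad\square$$

### 3.2 Using a predicted histogram

---

**Algorithm 1** `Counts`

**Input:** Dataset $D$, predicted histogram $H$.

1. Let $d_x=\max\{0,H(x)-H_D(x)\}$ and $d(D)=\max_xd_x$.
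2. For each $x$ with $H(x)>0$, draw an independent uniform $\xi_x\in[0,1)$.
3. Let $S_D=\{x:\ \alpha\sigma(d_x)/k\le\xi_x<\alpha\sigma(H(x))/k\}$.
4. Report $S_D$ with probability $g(d(D))$, and $\emptyset$ otherwise.

---

**Theorem 3.2.** *`Counts` belongs to $\mathrm{UNION}_k(\varepsilon,\delta)$. If $H_D=H$ and $\Pi(D)>0$, then for every $\eta\in(0,1)$ it reports at least $(1-\eta)\alpha\Pi(D)/k$ items with probability at least*
$$1-\beta-\frac{k}{\eta^2\alpha\Pi(D)}.$$

*Proof.* An item absent from $D$ has $d_x=H(x)$, so it is not in $S_D$. Removing a user increases at most $k$ of the values $d_x$, each by one. Each affected item changes membership in $S_D$ with probability at most
$$\alpha(\sigma(d_x+1)-\sigma(d_x))/k\le\alpha\delta e^{\varepsilon d(D)}/k.$$
So Lemma 3.1 applies.

If $H_D=H$, the gate opens with probability $1-\beta$. Moreover, $|S_D|$ is a sum of independent indicators with mean $\mu=\sum_x\min\{1,\alpha\sigma(H(x))/k\}\ge\alpha\Pi(D)/k$. Chebyshev's inequality gives $\Pr[|S_D|<(1-\eta)\mu]\le1/(\eta^2\mu)$. $\square$

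### 3.3 Using a predicted dataset

To avoid the factor $1/k$, items with the same holders must be reported together. For the output size to concentrate, the dependence must nevertheless stay local. We achieve both by attaching the randomness to the predicted users.

Let $F(i)=\min\{1,\alpha\sigma(i)\}$, and for $i\ge1$ let
$$h_i=\min\left\{1,\ \frac{\alpha\delta e^{\varepsilon(i-1)}}{1-F(i-1)}\right\},$$
with $h_i=1$ if $F(i-1)=1$. The sequence $h_i$ is nondecreasing, and $(1-F(i-1))(1-h_i)=1-F(i)$.

Number the predicted users $1,\dots,n$, and give them independent uniform values $\xi_u\in[0,1)$. Say that a set $T=\{u_1<\dots<u_s\}$ of these users *fires* if $\xi_{u_i}<h_i$ for some $i$. Firing has two properties.

- **(a)** The set $T$ fires with probability $1-\prod_{i\le s}(1-h_i)=F(|T|)$.
- **(b)** If $T$ fires, so does every superset. Indeed, enlarging $T$ cannot decrease the rank of any of its members.

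---

**Algorithm 2** `Bags`

**Notation:** $U_x$ is the set of predicted users holding $x$.

**Input:** Dataset $D$, predicted dataset $\hat D$.

1. Form the set $T(D)$ of missing users. If a bag occurs $a$ times in $\hat D$ and $b<a$ times in $D$, include the last $a-b$ predicted users with that bag. Let $d(D)=|T(D)|$.
2. If $T(D)$ fires, let $S_D=\emptyset$. Otherwise let $S_D=\{x:U_x\text{ fires}\}$.
3. Report $S_D$ with probability $g(d(D))$, and $\emptyset$ otherwise.

---

**Theorem 3.3.** *`Bags` belongs to $\mathrm{UNION}_k(\varepsilon,\delta)$. If $D=\hat D$ and $\Pi(D)>0$, then for every $\eta\in(0,1)$ it reports at least $(1-\eta)\alpha\Pi(D)$ items with probability at least*
$$1-\beta-\frac{k}{\eta^2\alpha\Pi(D)}.$$

*Proof.* If $x$ is absent from $D$, then $U_x\subseteq T(D)$. By (b), whenever $U_x$ fires so does $T(D)$, and hence $x\notin S_D$. Removing a user either leaves $T(D)$ unchanged or adds one element to it. By (a) and (b),
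$$\Pr[S_D\ne S_{D^-}]\le F(d(D)+1)-F(d(D))\le\alpha\delta e^{\varepsilon d(D)}.$$
So Lemma 3.1 applies.

Now let $D=\hat D$. Then $T(D)=\emptyset$, and the gate opens with probability $1-\beta$. By (a), $Z=|S_D|$ has mean $\mu=\sum_xF(H_D(x))\ge\alpha\Pi(D)$.

Let $A_u$ be the set of items $x$ in the bag of $u$ such that $\xi_u<h_i$, where $i$ is the rank of $u$ in $U_x$. Then $S_D=\bigcup_uA_u$, and $A_u$ depends only on $\xi_u$. Put $Z_u=|\bigcup_{v\ne u}A_v|$, which does not depend on $\xi_u$. The Efron–Stein inequality gives $\operatorname{Var}Z\le\sum_u\mathbb E(Z-Z_u)^2$. Since $0\le Z-Z_u\le k$ and $\sum_u(Z-Z_u)\le Z$, we get $\operatorname{Var}Z\le k\mu$. Chebyshev's inequality finishes the proof. $\square$

The lower bounds in Theorems 1.1 and 1.3 follow by running the algorithms with a parameter $\beta'<\beta$ and taking $\Pi$ large. We then let $\eta\to0$ and $\beta'\to\beta$. The function $\alpha^*$ is continuous because $G$ is locally a maximum of finitely many affine functions.

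# Appendix

## A Impossibility results: complete proofs

### A.1 Tools

For (F1), write $p=\pi(c)$. The first two terms in the recursion for $\pi(c+1)$ satisfy
$$a=p+\delta+(e^\varepsilon-1)p\qquad\text{and}\qquad b=p+\delta+(e^\varepsilon-1)(1-b).$$
Both are at least $\min\{1,p+\delta\}$, so $\pi$ is nondecreasing and eventually equals $1$. Iterating the first term alone gives $\sigma$, so $\pi\le\sigma$. If $b\le1/2$, then $p\le1/2\le1-b$, and so $a\le b$. Hence the first term attains the minimum as long as $\pi(c+1)\le1/2$. The bound on $\sigma(c-t)$ is immediate from its formula.

Fact (F2) follows by applying Definition 1.1 at most $t$ times.

For (F3), remove the users holding items of $I$, so that the event has probability $0$. Then restore them one at a time. Privacy, applied to the event and to its complement, bounds each new probability by the recursion defining $\pi$, which is monotone in its argument.

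We also use two published results.

**Expanders** [Marcus et al., 2015]. For every $r\ge3$ and $n\ge2$, there is an $r$-regular bipartite multigraph with $n$ vertices on each side whose biadjacency matrix has second singular value at most $2\sqrt{r-1}$.

**Sampling without replacement** [Hoeffding, 1963]. Choose $s\ge1$ of $2m$ slots uniformly without replacement, and let $Y$ be the number chosen among the first $m$. Then $\Pr[|Y-s/2|\ge y]\le2e^{-2y^2/s}$ for all $y>0$.

### A.2 Proof of Theorem 2.1

We build one part of the dataset for each nonzero count $c$ of $H$. Different parts use disjoint users and independent randomness. Let $X_c$ be the set of items of count $c$, and let $N=|X_c|$.

With each part we define a number $\varphi_c\in[0,1]$, determined by the construction and the output $S=M(D)$. It will satisfy
$$\mathbb E[1-\varphi_c]\le\pi(c)\quad\text{for every outcome of the construction,}\tag{3}$$
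$$\mathbb E\big[\varphi_c\,|S\cap X_c|\big]\le CN\rho(c)\quad\text{on average over the construction.}\tag{4}$$

These two properties suffice. Fix an outcome of the construction for which the sum of (4) over $c$ holds. Given $S$, put each $c$ in $W$ with probability $1-\varphi_c$. Then (3) bounds $\Pr[c\in W]$, and the sum of (4) is the required bound on the remaining items.

**Small cases.** If $k<16$, use singleton bags and set $\varphi_c=1$. The left side of (4) is then at most $N\pi(c)\le16N\rho(c)$.

If $k\ge16$ and $N\le k$, use $c$ users who each hold all of $X_c$. Let $\varphi_c$ be the indicator of $S\cap X_c=\emptyset$. Then (3) follows from (F3), and the left side of (4) is zero.

**The construction.** Now assume $N>k\ge16$. Put $m=\lfloor k/16\rfloor$ and $n=2\lceil N/(2m)\rceil$, so that
$$N\le nm\le2N\qquad\text{and}\qquad n\le64N/k.\tag{5}$$
Take the expander from Appendix A.1 with $r=5$ and $n$ vertices in total. Its second eigenvalue is at most $4$. Hence every real function $f$ on its vertices satisfies
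$$\sum_vf_v^2-\frac1n\Big(\sum_vf_v\Big)^2\le\sum_{\text{edges }uv}(f_u-f_v)^2.\tag{6}$$

Orient the edges arbitrarily and subdivide each into a path of length four. We call the vertices of the subdivided graph *cells* and its $10n$ edges *links*. The $n$ original vertices are the *main cells*.

Create users $(v,1),\dots,(v,c)$ for each main cell $v$. On the path from $u$ to $v$, assign to the cell at position $i\in\{0,\dots,4\}$ the users
$$\{(v,j):j\le\lfloor ic/4\rfloor\}\ \cup\ \{(u,j):j>\lfloor ic/4\rfloor\}.$$
In particular, each main cell receives its own $c$ users. The assignment has three properties:

- Every cell has exactly $c$ users.
- The user sets of linked cells have symmetric difference of size at most $t_c$.
- Every user belongs to at most $1+5\cdot3=16$ cells.

Give each cell $m$ slots, and place $X_c$ in the slots by a uniformly random injection. Unused slots stay empty. The bag of a user consists of all items in that user's cells. Each bag has at most $16m\le k$ items, and each item has count $c$.

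Let $Y_a$ be the number of reported items in cell $a$, and let $\varphi_c$ be the fraction of main cells $v$ with $Y_v=0$. Applying (F3) to each main cell proves (3). For (4) we need two lemmas. The first shows that linked cells behave alike.

**Lemma A.1.** *For every link $ab$, with the expectation taken over the placement and $M$,*
$$\mathbb E\big(\sqrt{Y_a}-\sqrt{Y_b}\big)^2\le4(1+\varepsilon t_c)\,\pi(c)+m\,\sigma(t_c).$$

*Proof.* Regard $Z=(\sqrt{Y_a}-\sqrt{Y_b})^2$ as a function of the placement and an output set. We have $Z\le m$, and $Z\le(Y_a-Y_b)^2/(Y_a+Y_b)$ whenever $Y_a+Y_b>0$.

Let $D^-$ be $D$ without the users who belong to exactly one of $a$ and $b$. Condition on the contents of all slots outside these two cells, and on all other parts of the dataset. This fixes the set $I$ of items in the two cells. It also fixes $D^-$, because each remaining user belongs to both cells or to neither. The placement of $I$ in the $2m$ slots is therefore uniform and independent of $M(D^-)$.

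Condition further on $M(D^-)$, and suppose that it contains $s\ge1$ items of $I$. These occupy a uniformly random $s$-subset of the $2m$ slots. The event $Z\ge z$ implies $|Y_a-s/2|\ge\sqrt{zs}/2$, which has probability at most $2e^{-z/2}$.

At most $c$ users of $D^-$ hold items of $I$. So by (F3), the event $s\ge1$ has probability at most $\pi(c)$. Thus for $z>0$,
$$\Pr[Z(M(D^-))\ge z]\le2\pi(c)e^{-z/2}.$$
Apply (F2) for each fixed placement, and then average over placements. This gives
$$\Pr[Z(M(D))\ge z]\le2\pi(c)e^{\varepsilon t_c-z/2}+\sigma(t_c).$$
Applying (F3) to the two cells separately also gives $\Pr[Z(M(D))>0]\le2\pi(c)$. Therefore
$$\mathbb EZ(M(D))\le\int_0^m\Big(2\pi(c)\min\{1,e^{\varepsilon t_c-z/2}\}+\sigma(t_c)\Big)dz\le2\pi(c)(2\varepsilon t_c+2)+m\sigma(t_c).\qquad\square$$

The second lemma is deterministic. Let $\mathcal E=\sum_{\text{links }ab}(\sqrt{Y_a}-\sqrt{Y_b})^2$.

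**Lemma A.2.** *For every placement and every output $S$, we have $\varphi_c\,|S\cap X_c|\le136\,\mathcal E$.*

*Proof.* Put $f_a=\sqrt{Y_a}$, and let $v$ range over the main cells. Only $(1-\varphi_c)n$ of the values $f_v$ are nonzero, so Cauchy–Schwarz gives $(\sum_vf_v)^2\le(1-\varphi_c)\,n\sum_vf_v^2$. Using (6), and then Cauchy–Schwarz along each path of four links,
$$\varphi_c\sum_vY_v\le\sum_{\text{edges }uv}(f_u-f_v)^2\le4\mathcal E.$$

Consider a path $e$ that starts at $u$, and let $\mathcal E_e$ be its contribution to $\mathcal E$. Its cell $a$ at position $i\in\{1,2,3\}$ satisfies
$$Y_a\le2Y_u+2(f_a-f_u)^2\le2Y_u+2i\,\mathcal E_e.$$
The three interior cells thus contain at most $6Y_u+12\mathcal E_e$ reported items. At most five paths start at each main cell, so
$$|S\cap X_c|\le31\sum_vY_v+12\,\mathcal E.$$
Multiplying by $\varphi_c\le1$ gives the bound $(31\cdot4+12)\,\mathcal E=136\,\mathcal E$. $\square$

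Summing Lemma A.1 over the $10n$ links and applying Lemma A.2,
$$\mathbb E\big[\varphi_c\,|S\cap X_c|\big]\le1360\,\Big(4n(1+\varepsilon t_c)\,\pi(c)+nm\,\sigma(t_c)\Big).$$
By (5) and $t_c\le2c$, the right side is at most $CN\rho(c)$ for an absolute constant $C$. This proves (4), and with it Theorem 2.1. $\square$

### A.3 Proof of Theorem 2.3

If $\alpha>1$, take any number of items, each with a count $c$ for which $\pi(c)=1$. Then $|M(D)|\le\Pi(D)$ always holds, and we are done.

Assume therefore that $1/G(\beta)<\alpha\le1$. Let $t$ attain the maximum defining $G(\beta)$. Since $G(\beta)>1$, we have $t\ge1$.

**Parameters.** Because $\alpha G(\beta)>1$, we can fix $\gamma\in(0,1)$ so small that
$$(1-\gamma)\,\alpha\,e^{\varepsilon t}\big(1-e^{\varepsilon t}(\beta+\gamma)-\gamma\big)>1.\tag{7}$$
Let $k_0=r=\lceil16e^\varepsilon/(\alpha\gamma^3)\rceil$. Let $c$ be the largest count with $\sigma(c)\le1/2$, and put $p=\pi(c)=\sigma(c)$. Since $c\to\infty$ as $\delta\to0$, we can choose $\delta_0\le1/4$ so that $\delta\le\delta_0$ implies $c\ge rt$ and $\sigma(t)\le\gamma$. From $e^\varepsilon p+\delta=\sigma(c+1)>1/2$ we get $p\ge e^{-\varepsilon}/4$.

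**The dataset.** For any $N\ge2$, take the $r$-regular expander from Appendix A.1, with $N$ items on one side and $N$ *blocks* on the other. For each block, create $t$ users whose bag is its set of neighbors. Each bag has at most $r\le k$ items, and each item has count at most $rt\le c$. Add singleton bags until every count equals $c$. The resulting dataset $D$ has $\Pi(D)=pN$.

**A typical block.** For a set $S$ of items, let $\theta=|S|/N$, and let $\theta_B$ be the fraction of the $r$ edges at block $B$ that end in $S$. The singular value bound gives
$$\frac1N\sum_B(\theta_B-\theta)^2\le\frac{4(r-1)}{r^2}\,\theta(1-\theta)\le\frac{4\theta}{r}.$$
Call $B$ *sparse* if $\theta_B<(1-\gamma)\alpha p$. If $\theta\ge\alpha p$, every sparse block has $\theta-\theta_B>\gamma\theta$. The fraction of sparse blocks is then at most
$$\frac{4}{r\gamma^2\theta}\le\frac{16e^\varepsilon}{r\gamma^2\alpha}\le\gamma.$$

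Suppose, for contradiction, that $\Pr[|M(D)|\ge\alpha pN]\ge1-\beta$. Averaging over the blocks, some fixed block $B$ is sparse for $M(D)$ with probability at most $\beta+\gamma$.

Let $D^-$ be $D$ without the $t$ users of $B$. By (F2), $B$ is sparse for $M(D^-)$ with probability at most $e^{\varepsilon t}(\beta+\gamma)+\gamma$. So for the output $M(D^-)$,
$$\mathbb E\,\theta_B\ge(1-\gamma)\,\alpha p\,\big(1-e^{\varepsilon t}(\beta+\gamma)-\gamma\big).$$
On the other hand, every neighbor of $B$ has count $c-t$ in $D^-$. By (F3) and (F1),
$$\mathbb E\,\theta_B\le\pi(c-t)\le e^{-\varepsilon t}p.$$
These two inequalities contradict (7). Since $N$ was arbitrary, Theorem 2.3 follows. $\square$
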